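# Sparse Scores for Task-Conditioned Policies: Tight Monomial Counts in Two-Step Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

How large a task-conditioned policy must be to match a planner is a basic question in multi-task decision making. Zhang, Huang and Du (2026) showed that a polynomial score may need degree $A$, the number of actions, and left open whether a sparse score can still have few coefficients. We answer this on an explicit family of two-step linear MDPs with a fixed number $k\ge2$ of task coordinates. The optimal action switches across $n=2A-1$ parallel hyperplanes with spacing $\delta$. All our bounds count monomials in the given task features and allow any degree.

For transcendental $\delta$, an exactly optimal score needs precisely $\binom{n+k}{k}$ monomials, the dense count. At every positive tolerance, $O(n\delta^{-(k-1)/2})$ monomials suffice. For transcendental $\delta$ and small enough tolerance, the smaller of these two counts is the right order. Finally, when $\delta$ is a sufficiently small inverse power of $A$, $\Omega(A^k)$ monomials are needed even to reach suboptimality $\delta^3$ on average over tasks.

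## 1 Introduction

An agent that serves many tasks can store a model and plan for each task, or it can store a policy that reads the task directly. Zhang et al. (2026) compare these choices in linear MDPs whose rewards are bilinear in state-action features and task features $\psi(c)\in\mathbb R^{d'}$. Their planner learns a model whose size is independent of the number of actions $A$. A policy that maximizes a polynomial score in $\psi(c)$ may need degree $A$.

High degree does not by itself mean many parameters, since a polynomial of enormous degree can have two terms. Their Remark 3 observes that a dense expansion would have on the order of $A^{d'}$ coefficients, and that their root-counting argument cannot exclude sparse or otherwise structured scores. Descartes' rule of signs along a ray gives only about $A$ terms. Their bound also concerns exact representation, so it says nothing about policies that are allowed a small error.

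In this work, we determine the cost of sparse scores on a $k$-dimensional variant of their instance. One coordinate of $\psi$ is constant, so $k=d'-1$ and the dense count is $\Theta(A^k)$. This count is a true lower bound for exact representation. Whether it survives a small error depends on how closely the switches are spaced, and the transition occurs at spacing $A^{-2}$.

Our contributions, for fixed $k\ge2$, are the following: **(i)** for transcendental spacing, no exactly optimal score saves even one monomial over the dense expansion; **(ii)** for transcendental spacing, we find the order of the count at all small positive tolerances, which can be as low as $A^{(k+1)/2}$; and **(iii)** for sufficiently small inverse-polynomial spacing, the dense order remains necessary at inverse-polynomial average suboptimality.

## 2 Related Works

The closest work is Zhang et al. (2026), whose idea of interleaving the actions of two states we reuse. Dong et al. (2020), Zhu et al. (2023) and Feng and Zhong (2023) separate models from values or policies through linear pieces and circuit complexity. Viano et al. (2026) compare value and policy realizability in imitation learning. These works do not count the monomials of a task-conditioned score.

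Basu et al. (2008) study sparse sign representations of parity on $\{0,\dots,m-1\}^k$. They prove that $m^k$ terms are needed when every variable has degree below $m$. For unrestricted degree their lower bound is $k(m-2)+1$. For a different sign pattern, we obtain the full $k$-th power with no restriction on degree. Lower bounds for sparse *multiples* go back to Hajós (1953) in one variable, and Forbes et al. (2016) treat multiples of multilinear polynomials. Such bounds require exact divisibility, which a near-optimal score need not have.

Several of our tools are known.

- Bihan et al. (2024) relate multiplicities to low-degree polynomials vanishing on the exponents. Our short Lemma 2 uses this idea and may be folklore. Its robust form, Theorem 3, is our main technical result.
- Splitting a sparse polynomial at large gaps between exponents is standard in factoring (Lenstra, 1999).
- Our sparse score combines dominating monomials (Viro, 2001) with a net in the style of Dudley (1974).
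- Erdélyi (2007) proves sharper forms of the Markov inequality in Lemma 9.

## 3 Methods

We describe the instance in Section 3.1 and the sparse score in Section 3.2.

### 3.1 A Two-Step MDP with Parallel Switches

Fix $k\ge2$, $A\ge3$, $n=2A-1$ and $0<\delta\le1/(4n)$. Tasks are $c\in[0,1]^k$, with features $\psi(c)=(1,c)/\sqrt{k+1}$. Put
$$\sigma(c)=c_1+\dots+c_k,\qquad \tau_i=1+i\delta\quad(1\le i\le n).$$

At the initial state $s_1$, action 1 leads to state 1, action 2 to state 2, and every other action to state 3. The corresponding features are $e_1,e_2,e_3\in\mathbb R^3$, and the reward is zero.

At the second and last step, state 3 has zero features and zero reward. The actions of state 1 are labelled by the even $j\in\{0,\dots,n\}$, and those of state 2 by the odd $j$. Their features and rewards are
$$\phi_j=\frac1{\sqrt3}\Big(1,\frac jn,\frac{j(j+1)}{n(n+1)}\Big),\qquad r_j(c)=\frac12+\frac1{4kn}\sum_{i=1}^j(\sigma(c)-\tau_i)\in\Big[\frac14,\frac34\Big].$$
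Thus $r_j(c)=\phi_j^\top\Theta_2\psi(c)$, where
$$\Theta_2\psi(c)=\sqrt3\Big(\frac12,\ \frac{\sigma(c)-1}{4k},\ -\frac{\delta(n+1)}{8k}\Big).$$

The features have norm at most one, and $\|\Theta_2\|_F^2\le3(k+1)$. The covariance of $\phi_j$ under uniform $j$ is nonsingular, with a nonsingular limit as $A\to\infty$. The instance therefore meets the assumptions of Zhang et al. (2026), with an exploration constant bounded away from zero. Their planner has only $O(k)$ numbers to learn.

### 3.2 A Sparse Score from Local Linear Rules

Near $\sigma=\tau_i$, the linear score $(-1)^i(\sigma-\tau_i)$ makes the right decision. We select among these rules with weights that are single monomials. For a probability vector $w$, let
$$m_w(c)=\prod_{j:w_j>0}(c_j/w_j)^{w_j},\qquad W_{i,w}(c)=\prod_{l=1}^{i-1}\frac{m_w(c)}{\tau_l+\delta/2}.$$
The geometric mean $m_w$ is at most $\sigma$, and a small net $\mathcal N$ of rational vectors makes $\max_{w\in\mathcal N}m_w$ close to $\sigma$. Our score is
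$$p_N(c)=\sum_{i=1}^n\sum_{w\in\mathcal N}(-1)^i(\sigma(c)-\tau_i)\,W_{i,w}(c)^N,\tag{1}$$
where $N$ is a large multiple of all denominators in $\mathcal N$. Increasing $N$ improves the accuracy and adds no terms.

## 4 Theoretical Insights

We first ask when sparsity helps, and then whether the dense count can be forced at an explicit accuracy. Proofs are in Appendix A.

### 4.1 When Does Sparsity Beat the Dense Expansion

**Setting.** A *polynomial score* is a function $f(\phi(s,a),\psi(c))$ that is a polynomial in $c$ for each $(s,a)$. Its policy takes an action of highest score, breaking ties by a fixed order. Its *cost* is the number of distinct monomials in $c$ that occur in it.

On the instance of Section 3.1, let $T_{\rm all}(\epsilon)$ be the least cost of a score with suboptimality at most $\epsilon$ on every task. Let $T_{\rm avg}(\epsilon)$ be the least cost when suboptimality is averaged uniformly over tasks. Then $T_{\rm avg}\le T_{\rm all}$, so each bound below holds for both. Implied constants depend only on $k$.

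**Exact Representation.** Without tolerance, the dense expansion is optimal.

**Theorem 1 (Exact).** *(i) For every $\delta$, $T_{\rm all}(0)\le\binom{n+k}{k}$. (ii) If $\delta$ is transcendental, then $T_{\rm avg}(0)\ge\binom{n+k}{k}$.*

A degree-$n$ score never has more monomials than this, so no stronger conversion of degree into a monomial count is possible.

**Positive Tolerance.** Once some error is allowed, different monomials can serve different regions of the task space.

**Theorem 2 (Positive tolerance).** *Let $T^*=\min\{n^k,\ n\delta^{-(k-1)/2}\}$. (i) For every $\delta$ and every $\epsilon>0$, $T_{\rm all}(\epsilon)=O(T^*)$. (ii) If $\delta$ is transcendental, there is $\epsilon_0>0$, depending on the instance, such that $T_{\rm avg}(\epsilon)=\Omega(T^*)$ for all $\epsilon\le\epsilon_0$.*

The cost can therefore be discontinuous at zero tolerance:

| Transcendental spacing $\delta$ | Cost at $\epsilon=0$ | Cost at all small $\epsilon>0$ |
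|---|---|---|
| $\Theta(A^{-1})$ | $\binom{n+k}{k}$ | $\Theta(A^{(k+1)/2})$ |
| $\Theta(A^{-b})$, $1<b<2$ | $\binom{n+k}{k}$ | $\Theta(A^{1+b(k-1)/2})$ |
| $O(A^{-2})$ | $\binom{n+k}{k}$ | $\Theta(A^k)$ |

The exponent comes from curvature. In the coordinates $\log c$, the region where one monomial dominates is convex, while the switching hyperplanes are curved. A convex region that meets few of them has width about $\sqrt\delta$ along them.

### 4.2 A Lower Bound at Polynomial Accuracy

The tolerance $\epsilon_0$ comes from a compactness argument. For closely spaced switches we obtain an explicit tolerance and need no transcendence.

**Theorem 3 (Polynomial accuracy).** *For every $k\ge2$ and $\theta\in(0,1)$ there is $C=C(k,\theta)$ such that, for all $A\ge3$ and $\delta\le A^{-C}$,*
$$T_{\rm avg}(\delta^3)\ \ge\ \binom{\lfloor\theta n\rfloor+k}{k}\ \ge\ \frac{\theta^kn^k}{k!}.$$

Take $\delta=A^{-C}$. Every score with average suboptimality at most $A^{-3C}$ then has $\Omega(A^k)$ monomials, whatever its degree and coefficients. Since $\theta$ can be close to one, the leading constant approaches that of the dense count.

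## 5 Conclusion and Limitations

We converted a degree separation between planning and policies into a tight separation in monomial count, and identified when a small error makes sparsity useful.

The bounds concern expansions in the given task features. They cannot extend to all structured scores, because the product $\prod_i(\tau_i-\sigma)$ has only $O(A+k)$ parameters. Our upper bounds are for this family of instances. The exponent $C$ is large, and the cost at widely spaced switches and inverse-polynomial tolerance remains open.

**Appendix Overview.** Appendix A.1 reduces the problem to a sign pattern. Appendices A.2–A.4 prove Theorems 1–3, and Appendix A.5 collects technical lemmas.

## A Theoretical Insights

### A.1 Setup

Let $H_i=\{\sigma=\tau_i\}$, let $j(c)$ be the number of $\tau_i$ below $\sigma(c)$, and put
$$\mathrm{gap}(c)=\frac{\min_i|\sigma(c)-\tau_i|}{4kn}.$$
Given a score, let $p$ be the score of action 1 minus that of action 2 at $s_1$. The number of terms of $p$ is at most the cost.

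**Lemma 1.** *(a) Off the $H_i$, a wrong first action loses at least $\mathrm{gap}(c)$, and an optimal first action implies $(-1)^{j(c)}p(c)\ge0$. If $p\equiv0$, the average suboptimality is $\Omega(1/n)$.*

*(b) Every polynomial $p$ extends to a score using only its own monomials and $1,c_1,\dots,c_k$. This score is optimal where $(-1)^{j(c)}p(c)>0$ and loses at most $\mathrm{gap}(c)$ elsewhere.*

*Proof.* The increments $r_j-r_{j-1}=(\sigma-\tau_j)/(4kn)$ decrease in $j$. So $j(c)$ is the best label, and the best label of the other parity is a neighbor, which is worse by $\mathrm{gap}(c)$. State 3 is worse still. If $p\equiv0$, one of actions 1 and 2 is never taken. The policy then loses $\Omega(1/n)$ throughout $\{\sigma\le1/2\}$ or $\{\sigma\ge3/2\}$.

For (b), give the features $e_1,e_2,e_3$ the scores $p,0,-1$, and use the reward as the score at step two. ∎

We use the patch
$$X=\Big\{x:\ \sigma(x)=1,\ \ \tfrac1{2k}\le x_j\le\tfrac1k\text{ for }j<k\Big\},$$
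with coordinates $x_1,\dots,x_{k-1}$ and the uniform distribution. On it, $1/k\le x_k\le3/4$. The operator $D_j=c_j\,\partial/\partial c_j$ multiplies $c^\alpha$ by $\alpha_j$.

### A.2 Exact Representation

**Lemma 2.** *A nonzero polynomial divisible by $(\sigma-1)^m$ has at least $\binom{m+k}{k}$ terms.*

*Proof.* Suppose $q$ has fewer. By dimension counting, some nonzero polynomial $P$ of degree $e\le m$ vanishes at all exponents of $q$. Hence $P(D)q=0$.

Write $q=(\sigma-1)^lg$, where $l\ge m$ and $\sigma-1$ does not divide $g$. Let $P_e$ be the top homogeneous part of $P$. Since $D_j\sigma=c_j$,
$$P(D)q\equiv\frac{l!}{(l-e)!}\,P_e(c)\,g\,(\sigma-1)^{l-e}\pmod{(\sigma-1)^{l-e+1}}.$$
The irreducible polynomial $\sigma-1$ must therefore divide $P_e$. But a homogeneous polynomial that vanishes on $\{\sigma=1\}$ is zero. ∎

**Lemma 3.** *If $\delta$ is transcendental, a nonzero Laurent polynomial that vanishes on open pieces of $m$ of the $H_i$ has at least $\binom{m+k}{k}$ terms.*

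*Proof.* Multiplying by a monomial, we may assume it is a polynomial. It is then divisible by $\prod_{i\in I}(\sigma-1-i\delta)$ for a set $I$ of size $m$. Suppose its exponent set $E$ is smaller than claimed.

For an indeterminate $y$, divide each $c^\alpha$, $\alpha\in E$, by $\prod_{i\in I}(\sigma-1-iy)$, which is monic in $c_k$. The coefficients of the remainders form a matrix over $\mathbb Z[y]$ with $|E|$ columns. At $y=0$ the columns are independent by Lemma 2, so some maximal minor is a nonzero integer polynomial. That minor does not vanish at $y=\delta$, contradicting divisibility. ∎

*Proof of Theorem 1.* For (i), apply Lemma 1(b) to $\prod_i(\tau_i-\sigma)$. For (ii), Lemma 1(a) gives $p\not\equiv0$ and $(-1)^{j(c)}p(c)\ge0$ almost everywhere. By continuity, $p$ vanishes on each $H_i$ inside the cube. Lemma 3 applies with $m=n$. ∎

### A.3 Positive Tolerance

#### A.3.1 The Sparse Score

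**Lemma 4.** *There is a set $\mathcal N$ of $O(\delta^{-(k-1)/2})$ rational probability vectors such that $h=\max_{w\in\mathcal N}m_w$ satisfies $\sigma-\delta/4\le h\le\sigma$ on $[0,1]^k$.*

*Proof.* The case $c=0$ is trivial. Otherwise put $x=c/\sigma(c)$, so that $m_w(c)=\sigma(c)e^{-\mathrm{KL}(w\|x)}$.

Let $L=\lceil16k/\sqrt\delta\rceil$, $a_j=\lfloor L\sqrt{x_j}\rfloor$ and $\tilde w_j=a_j^2/L^2$. Let $w=\tilde w/Z$, where $Z=\sum_j\tilde w_j$. Since $L-\sqrt k\le\|a\|_2\le L$, only $O(L^{k-1})$ vectors $w$ arise, and $Z\ge1/4$. Also $|\tilde w_j-x_j|\le2\sqrt{x_j}/L$. Hence
$$\mathrm{KL}(w\|x)\le\chi^2(w\|x)\le\frac1{Z^2}\sum_{j:x_j>0}\frac{(\tilde w_j-x_j)^2}{x_j}\le\frac{64k}{L^2}\le\frac{\delta}{4k}.$$
The claim follows from $\sigma\le k$. ∎

*Proof of Part (i), Theorem 2.* The bound $O(n^k)$ is Theorem 1(i). The polynomial (1) has at most $(k+1)n|\mathcal N|$ terms, so it remains to check its sign.

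Put $W_i=\max_wW_{i,w}$. Then $W_1=1$ and $W_{i+1}=W_i\,h/(\tau_i+\delta/2)$. Fix $c$ and let $j=j(c)$. The terms with $i\in\{j,j+1\}\cap[1,n]$ have the correct sign. Let $W$ be the largest $W_i$ among these indices.

By Lemma 4, each step away from these indices multiplies $W_i$ by at most $1-\delta/8$. Hence $W\ge W_1=1$, and
$$(-1)^jp_N(c)\ge W^N\Big(4kn\,\mathrm{gap}(c)-kn|\mathcal N|(1-\delta/8)^N\Big).$$
For large $N$ this is positive whenever $\mathrm{gap}(c)>\epsilon$. Lemma 1(b) finishes the proof. ∎

#### A.3.2 The Matching Lower Bound

Call a compact subset of $[\frac1{2k},1]^k$ a *cell* if its image under the coordinatewise logarithm is convex with nonempty interior.

**Lemma 5.** *Suppose $T_{\rm avg}(\epsilon)\le t$ for all $\epsilon>0$. Then there are cells $Y_J$ covering $[\frac1{2k},1]^k$ and nonzero Laurent polynomials $q_J$, with at most $t$ terms in total, such that $(-1)^{j(c)}q_J(c)\ge0$ almost everywhere on $Y_J$.*

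*Proof.* Take scores whose average suboptimality tends to zero, with nonzero differences $p^\nu$ of at most $t$ terms. We pass to subsequences repeatedly.

First arrange that, for almost every $c$, the first action is eventually optimal. Next arrange that the number of terms is constant and that each difference of two exponent vectors is constant or tends to infinity. Grouping terms with constant differences gives
$$p^\nu=\sum_J\lambda_J^\nu\,c^{\beta_J^\nu}q_J^\nu,\qquad\lambda_J^\nu>0,\qquad\|\beta_J^\nu-\beta_{J'}^\nu\|\to\infty\quad(J\ne J').$$
Here each $q_J^\nu$ has fixed support and largest absolute coefficient one. We may assume $q_J^\nu\to q_J\ne0$.

In logarithmic coordinates, the part of the box where $\lambda_J^\nu c^{\beta_J^\nu}$ is largest is compact and convex. We may assume each such set is always empty or converges in Hausdorff distance. The limits cover the box, and so do the limits with nonempty interior. Call the latter $Y_J$.

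A point interior to $Y_J$ has a logarithmic ball of fixed radius $\varrho$ inside the $\nu$-th region for all large $\nu$. At that point, weight $J$ exceeds weight $J'$ by a factor of at least $\exp(\varrho\|\beta_J^\nu-\beta_{J'}^\nu\|_2)$. Thus $p^\nu/(\lambda_J^\nu c^{\beta_J^\nu})\to q_J$ there, and the sign condition of Lemma 1(a) passes to the limit. ∎

*Proof of Part (ii), Theorem 2.* The function $T_{\rm avg}$ is bounded, monotone and integer-valued, so it equals some $t$ on an interval $(0,\epsilon_0]$. Apply Lemma 5. Let $[\sigma_J^-,\sigma_J^+]$ be the range of $\sigma$ on $Y_J$, and let $m_J$ count the $\tau_i$ strictly inside it. The corresponding hyperplanes meet the interior of $Y_J$, and $q_J$ vanishes on them there. By Lemma 3,
$$t\ge\sum_J\binom{m_J+k}{k}\ge\frac1{k!}\sum_J(m_J+1)^k.\tag{2}$$
If some $m_J\ge n/4$, then $t=\Omega(n^k)$. Assume otherwise.

Suppose $Y_J$ meets $H_i$ with $i>n/2$. Then $i-m_J-1\ge1$, and the definition of $m_J$ forces $\sigma_J^-\ge\tau_i-(m_J+1)\delta$. For $c,c'\in Y_J\cap H_i$, the cell contains their coordinatewise geometric mean, and
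$$\sigma(\sqrt{cc'})=\tau_i-\frac12\sum_j\Big(\sqrt{c_j}-\sqrt{c_j'}\Big)^2\le\tau_i-\frac18\|c-c'\|_2^2.$$
So $Y_J\cap H_i$ has diameter at most $\sqrt{8(m_J+1)\delta}$.

The patches $\tau_iX$ with $i>n/2$ lie in the box and have total $(k-1)$-dimensional area $\Omega(n)$. Each cell meets at most $m_J+2$ of them. Therefore
$$n=O\Big(\delta^{(k-1)/2}\sum_J(m_J+1)^{(k+1)/2}\Big)=O\big(\delta^{(k-1)/2}\,t\big),$$
where the last step uses (2). ∎

### A.4 Polynomial Accuracy

We make Lemma 2 quantitative. Near a well-chosen point, only terms with nearby exponents matter. The $n$ sign changes force a transform of these terms to decay like $|z|^{-n}$. A polynomial of degree $m$ vanishing on the exponents prevents decay much faster than $|z|^{-m}$.

**Parameters.** Let $m=\lfloor\theta n\rfloor$. Suppose a score has average suboptimality at most $\delta^3$, and that its difference $p=\sum_\alpha p_\alpha c^\alpha$ has $t<\binom{m+k}{k}\le n^k$ terms. By Lemma 1(a), $p\ne0$ once $C$ is large. Fix a nonzero polynomial $P$ of degree at most $m$ that vanishes on its exponents.

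Let $B=C_1n^k$, where $C_1=C_1(k,\theta)$ is large, and set
$$\Gamma=B^{\lceil6/(1-\theta)\rceil},\qquad r=\frac1{\Gamma B^{10}},\qquad\Lambda=\frac{B^4}r,\qquad\rho_1=B^5\Lambda,\qquad\rho_2=\Gamma\rho_1=\frac1{Br^2}.$$
All of these are bounded above and below by fixed powers of $A$. We choose $C$ after $C_1$.

**Choice of the Base Point.** For an exponent $\alpha$ and $z\in\mathbb C$, regard $F_{\alpha,z}(x)=P(\alpha+zx)$ as a polynomial in the coordinates of $X$. It is nonzero for all but finitely many $z$. Call $z$ *good* for $(\alpha,x)$ if $F_{\alpha,z}(x)\ne0$ and
$$|\partial^\gamma F_{\alpha,z}(x)|\le B^{4|\gamma|}|F_{\alpha,z}(x)|\quad\text{for every multi-index }\gamma.$$

**Lemma 6.** *Some $x\in X$ has both of the following properties.*

*(a) Any two exponents with $\|\alpha-\alpha'\|_\infty>B^6$ satisfy*
$$\Big|\log\frac{|p_\alpha|x^\alpha}{|p_{\alpha'}|x^{\alpha'}}\Big|\ge B^{-4}\|\alpha-\alpha'\|_\infty.$$

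*(b) For every exponent $\alpha$, all but a $1/B$ fraction of each circle $|z|=\rho_1$ and $|z|=\rho_2$ is good for $(\alpha,x)$.*

*Proof.* Draw $x$ uniformly. By Lemma 10, (a) fails with probability at most $16kt^2/B^2$. By Lemma 11, almost every fixed $z$ fails to be good with probability at most $B^{-2}$. By Fubini's theorem and Markov's inequality, (b) fails with probability at most $2t/B$. The sum of these two bounds is below one. ∎

**Localization.** Fix this $x$. On $\Omega=[-r,r]^{k-1}\times[-r^2,r^2]$, use coordinates $(v,u)$ defined by
$$c_j=x_j\exp(u+v_j-\langle x,v\rangle),\qquad v_k=0.$$
These points lie in the cube, and the Jacobian $\prod_jc_j$ is bounded below in terms of $k$. By Jensen's inequality and Hoeffding's lemma, $u\le\log\sigma(c)\le u+r^2/2$. Write $\|\cdot\|$ for the supremum norm on $\Omega$.

Let $\alpha^*$ maximize $|p_\alpha|x^\alpha$, and index the terms by $\beta=\alpha-\alpha^*$. Then
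$$\frac{p(c)}{p_{\alpha^*}c^{\alpha^*}}=\sum_\beta b_\beta E_\beta,\qquad E_\beta=e^{z_\beta u+\langle\zeta_\beta,v\rangle},$$
where $b_0=1$, $z_\beta=\sum_j\beta_j$, and $\zeta_{\beta,j}=\beta_j-z_\beta x_j$ for $j<k$. With the notation $\bar\zeta=(\zeta,-\sum_j\zeta_j)$, we have
$$\beta=z_\beta x+\bar\zeta_\beta.\tag{3}$$

Split the sum as $q+g$, where $q$ contains the terms with $\|\beta\|_\infty\le B^6$. For the other terms, Lemma 6(a) gives $|b_\beta|\le e^{-\|\beta\|_\infty/B^4}$, while $\|E_\beta\|\le e^{3kr\|\beta\|_\infty}$. The function $y^ne^{-y/(2B^4)}$ decreases for $y\ge B^6$, so
$$\|\partial_u^ig\|\le t(kB^6)^ne^{-B^2/2}\le e^{-B^2/4}\qquad(0\le i\le n).\tag{4}$$

Let $V$ be the complex span of the exponentials in $q$. By Lemma 9(b), the operator norms on $V$ satisfy
$$\|\partial_{v_j}\|\le\Lambda,\qquad\|\partial_u\|\le\Lambda/r.\tag{5}$$

For each $\beta\ne0$ in $q$, choose $j$ with $|\beta_j|\ge1$. The operator $1-D_j/\beta_j$ removes $E_\beta$ and fixes constants. By (3) and (5), its norm on $V$ is at most $B^5/r^2$. The product of these operators sends $q$ to $1$. Hence
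$$\|q\|\ge(r^2/B^5)^t\ge e^{-B^2/8}.\tag{6}$$

**Sign Changes.** Put $M_i=\|\partial_u^iq\|$.

**Lemma 7.** *For $C$ large, $M_i\le8r^2M_{i+1}$ for all $0\le i<n$.*

*Proof.* We may assume $(n+1)\delta\le r^2$. On each line of fixed $v$, the value $\sigma$ then passes through all the intervals
$$I_j=\big[1+(j+\tfrac14)\delta,\ 1+(j+\tfrac34)\delta\big],\qquad0\le j\le n.$$
Call $v$ *correct* if, for each $j$, the first action is optimal on a positive-measure set of $u$ with $\sigma\in I_j$. On any other line, the loss integrated over $u$ is $\Omega(\delta^2/n)$ by Lemma 1(a).

Divide $[-r,r]^{k-1}$ into cubes of side between $1/(4k\Lambda)$ and $1/(2k\Lambda)$. A cube with no correct $v$ would contribute $\Omega(\Lambda^{1-k}\delta^2/n)$ to the average suboptimality. This exceeds $\delta^3$ for large $C$, so every cube contains a correct $v$.

On a correct line, the analytic function $q+g$ vanishes identically or changes sign at least $n$ times. By Rolle's theorem, $\partial_u^i(q+g)$ has a zero on that line for each $i<n$. With (4), this gives $|\partial_u^iq|\le2r^2M_{i+1}+e^{-B^2/4}$ on the line. By (5), moving $v$ within a cube changes $\partial_u^iq$ by at most $M_i/2$. Therefore
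$$M_i/2\le2r^2M_{i+1}+e^{-B^2/4}.$$
Starting from (6), induction on $i$ gives both $M_i\ge4e^{-B^2/4}$ and the claim. ∎

**The Transform.** For $|z|\ge\rho_1$, define
$$\hat q(z)=\sum_\beta\frac{b_\beta E_\beta}{z-z_\beta}=\sum_{i\ge0}z^{-i-1}\partial_u^iq\ \in V,$$
where from now on $\beta$ ranges over the terms of $q$. Put $\mu_l=\max_iM_i\rho_l^{-i-1}$ for $l=1,2$.

**Lemma 8.** *(a) $\mu_2\le\Gamma^{-n-1}\mu_1$. (b) $\|\hat q(z)\|\le(t+1)\mu_l$ on $|z|=\rho_l$. (c) $\|\hat q(z)\|\ge\mu_1/2$ on at least a $1/(2t+2)$ fraction of $|z|=\rho_1$.*

*Proof.* Since $\rho_l/2\ge2tkB^6$, Lemma 9(a) shows that the maxima exist and that $M_i\rho_l^{-i-1}\le2^{t-1-i}\mu_l$ for $i\ge t$. Summing over $i$ gives (b). By Cauchy's formula, the mean of $\|\hat q\|$ on the first circle is at least $\mu_1$. Together with (b), this gives (c). Finally, $8r^2\rho_2\le1$, so Lemma 7 shows that $\mu_2$ is attained at some $i\ge n$. This gives (a). ∎

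*Proof of Theorem 3.* Define
$$R(z)=\sum_\beta\frac{P(\alpha^*+zx+\bar\zeta_\beta)}{z-z_\beta}\,b_\beta E_\beta,\qquad P_0(z)=P(\alpha^*+zx).$$
By (3), each numerator vanishes at $z=z_\beta$. So $R$ is a $V$-valued polynomial of degree at most $m$. Taylor expansion gives
$$R(z)=\sum_\gamma\frac{\partial^\gamma F_{\alpha^*,z}(x)}{\gamma!\,z^{|\gamma|}}\,\partial_v^\gamma\,\hat q(z).$$
The term $\gamma=0$ is $P_0(z)\hat q(z)$. Suppose $z$ is good for $(\alpha^*,x)$ and $|z|\ge\rho_1$. By (5), the other terms together have norm at most $e^{k/B}-1\le1/2$ times that of this term. Thus
$$\tfrac12|P_0(z)|\,\|\hat q(z)\|\le\|R(z)\|\le\tfrac32|P_0(z)|\,\|\hat q(z)\|.\tag{7}$$

Let $Z_1$ be the set of good points of the first circle where $\|\hat q\|\ge\mu_1/2$. Let $Z_2$ be the set of good points of the second circle. By Lemmas 6(b) and 8(c), each fills at least a $1/B$ fraction of its circle. Put $S=\sup_{Z_1}|P_0|>0$.

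Apply Lemma 12 to $R$ on $Z_2$ and to $P_0$ on $Z_1$. With (7) and Lemma 8(b), this gives
$$\frac{S\mu_1}4\le\sup_{Z_1}\|R\|\le B^{3m}\sup_{Z_2}\|R\|\le\frac32B^{3m}(B^3\Gamma)^mS\,(t+1)\mu_2.$$
Lemma 8(a) now yields
$$\Gamma^{n+1-m}\le6(t+1)B^{6m}\le B^{6n}.$$
But $n+1-m>(1-\theta)n$, so $\Gamma^{n+1-m}>B^{6n}$. This contradiction proves $t\ge\binom{m+k}{k}\ge(m+1)^k/k!\ge\theta^kn^k/k!$. ∎

### A.5 Technical Lemmas

**Lemma 9 (Exponential sums).** *Let $f(y)=\sum_{i=1}^ta_ie^{\lambda_iy}$ on $[-\ell,\ell]$, with complex $a_i$ and $|\lambda_i|\le\lambda$. Let $M_j=\sup|f^{(j)}|$.*

*(a) If $b\ge2t\lambda$ and $b>0$, then $M_j\le\max_{i<t}M_ib^{j-i}$ for all $j$.*

*(b) If $\lambda\ell\le1$, then $M_1\le C_0t^4M_0/\ell$ for an absolute constant $C_0$.*

*Proof.* The equation $\prod_i(\partial-\lambda_i)f=0$ gives $M_j\le\sum_{i=1}^t\binom ti\lambda^iM_{j-i}$ for $j\ge t$. Since $(1+\lambda/b)^t\le2$, (a) follows by induction.

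For (b), rescale so that $\ell=1$ and $\lambda\le1$, and put $\mu=\max_{i<t}M_i$. By (a), $M_j\le(2t)^j\mu$. Consider the Taylor polynomial of $f$ at zero of degree $D=C't^2$, where $C'$ is a large integer. Its derivatives of order at most $t$ differ from those of $f$ by at most $\eta\mu$, where
$$\eta=\frac{(2t)^{D+1}}{(D+1-t)!}\le(2t)^t2^{-D/2}\le\frac1{4D^{2t}}.$$
Markov's inequality for polynomials then gives $M_i\le D^{2i}(M_0+2\eta\mu)$ for $i\le t$. Hence $\mu\le2D^{2t}M_0$, and so $M_1\le2D^2M_0$. ∎

**Lemma 10 (Near ties are rare).** *For $\|\omega\|_\infty=1$, $b\in\mathbb R$, $\eta>0$ and $x$ uniform on $X$,*
$$\Pr\Big[\Big|b+\sum_j\omega_j\log x_j\Big|\le\eta\Big]\le16k\sqrt\eta.$$

*Proof.* We may assume $\sqrt\eta\le1/(2k)$. Choose $j<k$ with $\max\{|\omega_j|,|\omega_k|\}=1$. Vary $y=x_j$, keeping $S=x_j+x_k\ge1/k$ and the other coordinates fixed. The derivative of the function in question is $h(y)/(x_jx_k)$, where $h(y)=\omega_j(S-y)-\omega_ky$.

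The affine function $h$ has absolute value $S$ at an endpoint of $[0,S]$. So within $[0,S]$, the set where $|h|\le\sqrt\eta$ is an interval of length at most $4\sqrt\eta$. On each of the at most two remaining intervals, the function is monotone with derivative at least $\sqrt\eta$ in absolute value. The event therefore has length at most $8\sqrt\eta$, in a range of length $1/(2k)$. ∎

**Lemma 11 (Logarithmic derivatives).** *Let $F$ be a nonzero complex polynomial of degree at most $m$ on $X$, and let $\lambda>0$. With probability at least $1-4k^2(m+1)^{k+1}/\lambda$, we have $F(x)\ne0$ and $|\partial^\gamma F(x)|\le\lambda^{|\gamma|}|F(x)|$ for all $\gamma$.*

*Proof.* A nonzero univariate polynomial $h$ of degree at most $m$ satisfies $|h'|\le\lambda|h|$ except within distance $m/\lambda$ of a root. Apply this to $\partial^\gamma F$ along coordinate $j$. The inequality $|\partial_j\partial^\gamma F|\le\lambda|\partial^\gamma F|$ then fails with probability at most $4km^2/\lambda$. Take a union bound over the at most $k(m+1)^{k-1}$ pairs $(\gamma,j)$ and chain the inequalities. The zero set of $F$ is null. ∎

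**Lemma 12 (Extrapolation).** *Let $B\ge\max\{4,m\}$, and let $Z$ fill at least a $1/B$ fraction of the circle $|z|=\rho$. Every polynomial $F$ of degree at most $m$ with values in a normed space satisfies*
$$\|F(z)\|\le\big(B^3\max\{1,|z|/\rho\}\big)^m\sup_Z\|F\|\qquad\text{for all }z\in\mathbb C.$$

*Proof.* Choose $m+1$ points of $Z$ greedily at mutual distance at least $\rho/B^2$. This is possible because each chosen point excludes at most a $1/(2B^2)$ fraction of the circle. Each Lagrange basis polynomial for these points has modulus at most $(2B^2\max\{1,|z|/\rho\})^m$. The claim follows from $(m+1)2^m\le B^m$. ∎
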